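# Spectral Estimation with Density-Weighted EDMD: A Critical Exponent and a Circle of Spurious Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Araki forecast distributions from Koopman modes, which they estimate by weighting each point of a stationary trajectory with the stationary density $p_s$. We ask whether this estimator recovers the Koopman spectrum as the dictionary grows. Among the weights $p_s^\alpha$, the choice $\alpha=1$ is critical: every complete dictionary is consistent for $0\le\alpha<1$, and some complete dictionary fails for $\alpha=1$. We then settle the question for Hermite dictionaries and symmetric diffusions that have a Gaussian stationary law and are Ornstein–Uhlenbeck outside a bounded interval. The estimator is consistent if and only if the diffusion coefficient is $C^\infty$. Otherwise, spurious eigenvalues equidistribute, along a subsequence, on the circle of radius $e^{-(\beta+2)\tau}$, where $\tau$ is the lag and $\beta$ is the Fourier decay exponent of the coefficient. They can dominate every nontrivial true mode. For the Ornstein–Uhlenbeck process itself, the weights make the asymptotic variance of the $k$-th eigenvalue grow like $n^{k-1}$ in the degree $n$.

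## 1 Introduction

In economics, demography and physiology, the object to be forecast is often a probability distribution. If the distribution is the law of an ergodic diffusion, it relaxes to equilibrium along the eigenfunctions of the Koopman operator. Dynamic Probability Density Decomposition (DPDD; Zhao and Jiang, 2022) estimates the dominant eigenpairs by Extended Dynamic Mode Decomposition (EDMD; Williams et al., 2015) and extrapolates them. Its long-horizon forecasts therefore depend on which eigenvalues are found to be dominant.

Wang and Araki (2025) weight each observation by an estimate of $p_s$. They describe the resulting matrices as estimates of inner products in $L^2(p_s)$. Since the observations are already drawn from $p_s$, the limiting inner product is in fact that of $L^2(p_s^2)$. The two norms are equivalent when $p_s$ is bounded above and below. On $\mathbb R^d$, where their model is posed and their Ornstein–Uhlenbeck experiments are run, they are not. We ask whether a rich dictionary removes the effect of the weights.

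Three lines of earlier work come closest. First, EDMD converges strongly for a general sampling measure when the Koopman operator is bounded (Korda and Mezić, 2018). Finite-data bounds are known (Fassler et al., 2026), as are criteria for invariance and compactness on function spaces (Colbrook et al., 2026). Strong convergence does not exclude spurious eigenvalues. Second, Wormell (2025) proved that EDMD for analytic expanding circle maps has the same spectral limit for every positive analytic sampling density. Akindji et al. (2024) treated analytic interval maps and observed numerically that an essential spectral radius can appear in EDMD output. Third, Tsitsiklis and Van Roy (1997) showed that projecting a Markov operator with a nonstationary measure can make temporal-difference learning unstable. To our knowledge, no earlier result locates or counts the spurious eigenvalues created by reweighting a diffusion.

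We prove that the weight $p_s$ is the first power of the density at which consistency can fail. We compute its exact asymptotic cost in variance. Our main theorem gives the radius, number and limiting distribution of the outermost spurious eigenvalues for the Hermite dictionary.

Several ideas are borrowed. The dictionary in Theorem 1(ii) uses the classical link between spectral pollution and the essential numerical range (Descloux, 1981; Bögli et al., 2020). In the Gaussian case, the threshold $\alpha=1$ is that of Cramér's condition for Gram–Charlier series. The dependence of the Ornstein–Uhlenbeck spectrum on the weight is known from Gallay and Wayne (2002). Our equidistribution argument follows the potential-theoretic proof of the Jentzsch–Szegő theorem on partial sums of power series.

Section 2 defines the estimator, and Section 3 states the results. Section 4 draws practical conclusions, and Section 5 discusses limitations. Complete proofs are in the appendices.

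## 2 Preliminaries

We first fix the dynamical setting and then identify the large-sample limit of the estimator.

### 2.1 Stochastic Dynamics and the Koopman Operator

Let $z_i=X_{i\tau}$ be observations of a stationary Markov process on $\mathbb R^d$, and let $\mathcal Kf(x)=\mathbb E[f(X_\tau)\mid X_0=x]$. For $0\le\alpha\le1$, put $H_\alpha=L^2(p_s^{1+\alpha}dx)$. We assume:

- **(A1)** $p_s$ is positive and bounded, and the only fixed points of $\mathcal K$ in $H_0$ are constants.
- **(A2)** $\mathcal K$ is compact on $H_0$ and extends boundedly to $H_1$.

The *true* eigenvalues are those on $H_0$. The assumptions hold for Langevin diffusions with $p_s=e^{-V}$, $\nabla^2V$ bounded and $|\nabla V|\to\infty$, and for model (2) below (Appendix A.2).

### 2.2 Weighted Extended Dynamic Mode Decomposition

Let $\Psi=(\psi_1,\dots,\psi_J)^\top$ consist of linearly independent real functions in $H_0$, with $\psi_1=1$. Given weights $w_i\propto\hat p_s(z_i)^\alpha$, set

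$$
G_M=\sum_{i=1}^Mw_i\Psi(z_i)\Psi(z_i)^\top,\qquad A_M=\sum_{i=1}^Mw_i\Psi(z_{i+1})\Psi(z_i)^\top,\qquad \widehat K_M=A_MG_M^\dagger .
$$

Classical EDMD is the case $\alpha=0$, and Wang and Araki use $\alpha=1$. Suppose that $\hat p_s\ge0$ and $\|\hat p_s-p_s\|_\infty\to0$ in probability. By the ergodic theorem, the eigenvalues of $\widehat K_M$ converge in probability to those of

$$
K_J^\alpha=\Pi_J^\alpha\mathcal K\big|_{\operatorname{span}(\psi_1,\dots,\psi_J)},\tag{1}
$$

where $\Pi_J^\alpha$ is the $H_\alpha$-orthogonal projection onto this span. A dictionary $(\psi_j)_{j\ge1}$ is *complete* if its span is dense in $H_0$, and hence in every $H_\alpha$.

We say that the spectrum *converges outside radius $r_0$* if the following holds for every $r>r_0$ that is not the modulus of a true eigenvalue. As $J\to\infty$, the eigenvalues of (1) in $\{|z|>r\}$ converge to the true ones there, with algebraic multiplicities. The method is *consistent* if this holds with $r_0=0$.

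## 3 Model and Results

We begin with arbitrary dictionaries and then specialize to Hermite polynomials.

### 3.1 The Critical Exponent

**Theorem 1 (Criticality of Density Weighting).** *Assume (A1) and (A2).*

1. *If $0\le\alpha<1$, weighted EDMD is consistent for every complete dictionary.*
2. *If $\alpha=1$, there are a complete dictionary, with $\psi_j\in C_c^\infty$ for $j\ge2$, and sizes $J_1<J_2<\cdots$ such that $K^1_{J_j}$ has at least $j$ eigenvalues of modulus greater than $1-1/j$.*

The proof is in Appendix C. Part (ii) says that the estimated spectral gap can close for every process in the class. Its dictionary is built for that purpose, so it leaves open what happens with dictionaries used in practice.

### 3.2 Diffusions with a Gaussian Stationary Law

Let $\phi$ be the standard normal density, and consider

$$
dX_t=\big(a'(X_t)-X_ta(X_t)\big)\,dt+\sqrt{2a(X_t)}\,dW_t\tag{2}
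$$

under the following assumption.

- **(B)** $a\in C^{1,1}(\mathbb R)$ is positive and equals $1$ outside a bounded interval.

The coefficients are Lipschitz, and the generator is $\mathcal Lf=\phi^{-1}(a\phi f')'$. The process is reversible with $p_s=\phi$. Its true eigenvalues are $e^{-\lambda_k\tau}$, where $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$. We measure the smoothness of $a$ by

$$
\beta=\sup\big\{\theta:\ \widehat{(a-1)}(\xi)=O(|\xi|^{-\theta})\text{ as }|\xi|\to\infty\big\}\in[2,\infty].
$$

Thus $\beta=\infty$ exactly when $a\in C^\infty$. From now on the dictionary spans the space $\mathcal P_n$ of polynomials of degree at most $n$. We write $K_n$ for the operator (1) with $\alpha=1$.

### 3.3 Variance of the Estimated Eigenvalues

For $a\equiv1$, the space $\mathcal P_n$ is invariant, so there is no projection bias. The critical exponent still appears in the sampling error.

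**Theorem 2 (Variance Inflation).** *Let $a\equiv1$, $\rho=e^{-\tau}$ and $1\le k\le n$. Use weights $\hat w(z_i)$, where $\hat w=\phi^\alpha$ or, more generally, $\|\hat w-\phi^\alpha\|_{W^{1,2}(\mathbb R)}\to0$ in probability. The eigenvalue $\hat\mu_k$ of $\widehat K_M$ nearest to $\rho^k$ satisfies*

$$
\sqrt M(\hat\mu_k-\rho^k)\Rightarrow\mathcal N(0,V^\alpha_{k,n}).
$$

*The unweighted variance $V_k=V^0_{k,n}$ does not depend on $n$. As $n\to\infty$, we have $V^\alpha_{k,n}\to V_k$ for $0\le\alpha<1$, whereas*

$$
V^1_{1,n}\to\Big(1+\frac1\pi\Big)V_1,\qquad V^1_{k,n}\sim\frac{1-\rho^{2k}}{\pi\,k!}\,(2n)^{k-1}\quad(k\ge2).
$$

The proof is in Appendix D.

### 3.4 Main Theorem

Put $\kappa=\beta+2$ and $r_*=e^{-\kappa\tau}$, with $r_*=0$ if $\beta=\infty$.

**Theorem 3 (The Circle of Spurious Modes).** *Assume (B).*

1. *The spectrum of $K_n$ converges outside radius $r_*$.*
2. *Suppose that $a$ is even and $\beta<\infty$. Fix $r\in(e^{-\tau}r_*,r_*)$. Let $\nu_n$ be the counting measure of the eigenvalues in $\{|z|>r\}$ of $K_n$ restricted to odd polynomials. Along a sequence of degrees $n\to\infty$,*

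$$
\frac{2\tau}{\log n}\,\nu_n\ \longrightarrow\ \text{the uniform probability measure on }\{|z|=r_*\}
$$

*in the sense of weak convergence.*

*In particular, for even $a$, density-weighted EDMD with the Hermite dictionary is consistent if and only if $a\in C^\infty$.*

*Proof sketch.* The full proof is in Appendix E. The mechanism has three parts.

(a) The operator $\mathcal K$ passes the singularities of $a$ to its output. Truncating this output in $H_1$ creates an error near $|x|=\sqrt{2n}$ whose stationary mass is about $n^{-\kappa/2}$.

(b) The drift returns this mass to the singularities in about $L=(\log n)/(2\tau)$ steps.

(c) A feedback loop with this gain and delay has eigenvalues solving $z^L\approx\pm n^{-\kappa/2}$. These are $L$ equally spaced points of modulus $r_*$.

The radius $r_*$ does not depend on the size of $a-1$, but the true spectral gap does. The spurious modes can therefore be the dominant ones.

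**Corollary 1 (Loss of All Dominant Modes).** *Let $a(x)=1+\Lambda(1-x^2/\Lambda)_+^2$ with $\Lambda>90$. Then $\lambda_1\ge\Lambda/18>5$. Nevertheless, along a sequence of degrees, the $j$-th largest eigenvalue modulus of $K_n$ tends to $e^{-5\tau}$ for every fixed $j\ge2$.*

Along these degrees, the rule of retaining a fixed number of dominant modes eventually keeps no nontrivial true eigenvalue, even with infinite data and exact weights. The relaxation time is overestimated by a factor that can be arbitrarily large.

## 4 Practical Implications for DPDD

Density weights can help when the dictionary is small. Evaluating the Gaussian integrals in (14) for $n=2$ gives

$$
\frac{V^1_{1,2}}{V_1}=\frac{8}{3\sqrt3}\approx1.54,\qquad \lim_{\tau\to0}\frac{V^1_{2,2}}{V_2}=\frac{44}{45\sqrt3}\approx0.56 .
$$

Theorem 2 shows that the gain for the second eigenvalue reverses as the degree increases.

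Two small changes restore consistency. One can use $\hat p_s^{\,\alpha}$ with a fixed $\alpha<1$. One can also use $\max(\hat p_s,c)$ with a fixed $c>0$, since the limiting norm is then equivalent to that of $H_0$.

## 5 Discussion

Density weighting sits exactly at the point where the Koopman operator stops being compact. For Hermite dictionaries, the smoothness of the dynamics then decides how much of the spectrum is recovered. Theorem 3 also shows that a reversible process can appear to oscillate at every frequency.

The results have three limitations. First, we let $M\to\infty$ before $n\to\infty$, and we do not quantify the sample size at which the circle becomes visible. Second, Theorem 3(ii) is proved for even coefficients and along a subsequence. Third, our results concern $\mathbb R^d$ and do not cover the compactly supported densities assumed in the appendix of Wang and Araki. The corresponding radius for non-Gaussian tails remains open.

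## Appendix A. Notation and Standing Assumptions

### A.1 Symbols

We write $\gamma(f)=\int f\phi$, and $\|\cdot\|_\gamma$ for the norm of $L^2(\gamma)$. Constants $C,c$ never depend on $m$, $n$ or the function being estimated.

| Symbol | Description |
|---|---|
| $H$ | $L^2(e^{-x^2}dx)$, which is $H_1$ up to a constant factor |
| $e_m$, $c_m(f)$ | orthonormal Hermite polynomials of $H$, and the coefficients $\langle f,e_m\rangle_H$ |
| $\eta_m$ | Hermite functions $e_me^{-x^2/2}$ |
| $\Pi_n$, $P_n$ | orthogonal projections onto $\mathcal P_n$ in $H$ and in $L^2(\gamma)$ |
| $\bar\Pi_n$ | $(\Pi_n+\Pi_{n-2})/2$ |
| $N$ | $-\partial^2+x\partial+1$ on $L^2(\gamma)$, with eigenvalues $1,2,\dots$ |
| $b$, $I$ | $1/a$, and a compact interval whose interior contains $\operatorname{supp}(a-1)$ |
| $u\otimes c_m$ | the map $f\mapsto c_m(f)u$ |
| $\Delta_\pm t_m$ | $t_m\pm t_{m-2}$, with $t_m=0$ for $m<0$ |

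We use the classical bound $|\eta_m|\le1$ and the following expansion (Szegő, 1975, Theorem 8.22.6). For each $k$, uniformly on compact sets,

$$
\eta_m(x)=d_m\Big[\operatorname{Re}\Big(i^{-m}e^{i\xi_mx}\sum_{j<k}\xi_m^{-j}\pi_j(x)\Big)+O(\xi_m^{-k})\Big].\tag{3}
$$

Here $\xi_m=\sqrt{2m+1}$, $d_m^2\sim2/(\pi\xi_m)$, and the $\pi_j$ are complex polynomials with $\pi_0=1$.

The three-term recurrence and Hermite's equation give

$$
\Delta_+e_m=\sqrt{2/m}\;xe_{m-1}+\big(1-\sqrt{1-1/m}\big)e_{m-2},\qquad \sqrt{m(m-1)}\,e_{m-2}=(m+1-N)e_m.\tag{4}
$$

Differencing the coefficients in (4) gains a factor $1/m$. By iteration, for $j\le3$ and large $m$:

- **(D+)** $\Delta_+^je_m$ is a combination of the $x^le_{m-i}$, with $l\le j$ and $i\le2j$, whose coefficients are $O(m^{-j/2})$.
- **(D−)** $\Delta_-^je_m$ is a combination of the $N^le_{m-i}$, with $l\le j$ and $i\le2j$, whose coefficients are $O(m^{-j})$.

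### A.2 Verification of the Assumptions

Both examples of Section 2.1 have generator $p_s^{-1}\nabla\cdot(ap_s\nabla\,\cdot)$ with $p_s=e^{-V}$, where $a=1$ in the Langevin case. Assumption (A1) and compactness on $H_0$ are standard. For real $f\in H_0$, put $u_t=p_se^{t\mathcal L}f$. Since $(1+|\nabla V|^2)p_s$ is bounded, we may integrate by parts:

$$
\frac{d}{dt}\int u_t^2=-2\int a(\nabla u_t+u_t\nabla V)\cdot\nabla u_t\le\int\nabla\cdot(a\nabla V)\,u_t^2\le C\int u_t^2 .
$$

Gronwall's inequality gives boundedness on $H_1$.

### A.3 Reduction by Differentiation

Assume (B). The adjoint of $\partial:L^2(\gamma)\to L^2(a\gamma)$ is $\partial^*g=(-\partial+x)(ag)$. Hence $\partial^*\partial=-\mathcal L$ and $\partial\partial^*=A$, where $Ag=N(ag)$. The operator $A$ is self-adjoint on $L^2(a\gamma)$, with eigenvalues $\lambda_1,\lambda_2,\dots$. Put

$$
S=e^{-\tau A},\qquad T=e^{-\tau N},\qquad B=S-T .
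$$

On the domain of $\partial$, we have $\partial\mathcal K=S\partial$ and $\partial\Pi_{n+1}=\Pi_n\partial$. The eigenvalues of $K_{n+1}$ are therefore $1$ and those of

$$
\Pi_nS|_{\mathcal P_n}=(T+\Pi_nB)|_{\mathcal P_n}.\tag{5}
$$

Odd polynomials for $K_{n+1}$ correspond to even polynomials in (5). We work with the reciprocal spectral parameter $\zeta=1/z$, and set

$$
Z=\{e^{k\tau},e^{\lambda_k\tau}:k\ge1\},\qquad \ell=\ell(\zeta)=\tau^{-1}\log^+|\zeta| .
$$

## Appendix B. Auxiliary Lemmas

For $\theta\ge0$, let $\mathcal F^\theta$ be the space of distributions for which the seminorms $\sup_\xi(1+|\xi|)^\theta|\widehat{\chi f}(\xi)|$, $\chi\in C_c^\infty$, are all finite. Put $\beta(f)=\sup\{\theta:f\in\mathcal F^\theta\}$, so that $\beta(a)=\beta$. Note that $L^1_{\rm loc}\subset\mathcal F^0$, and that $f'\in\mathcal F^\theta$ if and only if $f\in\mathcal F^{\theta+1}$.

**Lemma 1 (Regularity and Hermite Coefficients).**

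(a) *Multiplication maps $\mathcal F^\theta\times\mathcal F^{\theta'}$ continuously to $\mathcal F^{\min(\theta,\theta')}$ if $\max(\theta,\theta')>1$. If $u>0$ is locally $C^{1,1}$, then $\beta(1/u)=\beta(u)$.*

(b) *Let $f$ be integrable and supported in a fixed compact set. If $f\in\mathcal F^\theta$, then $c_m(f)=O(m^{-1/4-\theta/2})$, with a constant controlled by $\|f\|_1$ and the seminorms of $f$. For even $f$, this decay conversely implies $f\in\mathcal F^\theta$.*

(c) *If $f\in D(N^k)$, then $|c_m(x^lf)|\le C_{k,l}(1+m)^{-k}\|N^kf\|_\gamma$.*

*Proof.* (a) The convolution of $(1+|\xi|)^{-\theta}$ and $(1+|\xi|)^{-\theta'}$ is at most $C(1+|\xi|)^{-\min(\theta,\theta')}$. For the second claim, both exponents are at least $2$, and $(1/u)'=-u'/u^2$ gives $\beta(1/u)\ge\min(\beta(u),\beta(1/u)+1)$. Thus $\beta(1/u)\ge\beta(u)$, and we conclude by symmetry.

(b) The first claim follows from (3). For the converse, suppose that $f\in\mathcal F^{\theta'}$, and put $G=fe^{-x^2/2}$. For even $m$, (3) gives $\widehat G(\xi_m)=O(\xi_m^{-\theta}+\xi_m^{-\theta'-1})$. The derivative of $\widehat G$ is $O(|\xi|^{-\theta'})$, and $\xi_{m+2}-\xi_m=O(1/\xi_m)$. Hence $f\in\mathcal F^{\min(\theta,\theta'+1)}$. Iterate from $\theta'=0$.

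(c) The derivatives of $f$ up to order $2k$ have $L^2(\gamma)$ norm at most $C\|N^kf\|_\gamma$. Multiplication by a polynomial maps $L^2(\gamma)$ boundedly into $H$. So $(1-\partial^2+2x\partial)^k(x^lf)$ has $H$-norm at most $C\|N^kf\|_\gamma$. Its coefficients are $(1+2m)^kc_m(x^lf)$. ∎

**Lemma 2 (Nearly Alternating Sums).** *Let $t_m$ be elements of a Banach space with $\|\Delta_+^jt_m\|\le C(1+m)^{\epsilon-j/2}$ for $0\le j\le3$. Put*

$$
\bar\Sigma_n=\sum_{m\le n}t_m-\tfrac12(t_n+t_{n-1}).
$$

*If $\epsilon<1/2$, then $\bar\Sigma_n$ converges, with error $O(n^{\epsilon-1/2})$. Otherwise $\|\bar\Sigma_n\|=O(n^{\epsilon-1/2}\log n)$.*

*Proof.* We have $\bar\Sigma_n=\frac12\sum_{m\le n}\Delta_+t_m$. Applying this identity twice more gives

$$
\bar\Sigma_n=\tfrac18\sum_{m\le n}\Delta_+^3t_m+\sum_{m=n-1}^{n}\big(\tfrac14\Delta_+t_m+\tfrac18\Delta_+^2t_m\big),
$$

and both claims follow. ∎

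In the rest of this appendix, assume (B). Fix $\theta\in(3/2,\beta)$ and put $s=1/4+\theta/2$. Let $Y\subset L^2(\gamma)$ be the Banach space with norm

$$
\|f\|_Y=\|f\|_\gamma+\max_{l\le3}\sup_m(1+m)^s|c_m(x^lf)|.
$$

It contains all polynomials. By (D+),

$$
\|\Delta_+^jc_m\|_{Y^*}\le C(1+m)^{-s-j/2},\qquad0\le j\le3.\tag{6}
$$

Fix also an even $\chi\in C_c^\infty$ equal to $1$ near $I\cup\{0\}$.

**Lemma 3 (Locality of the Perturbation).** *For some $k_0$ and all $g\in L^2(\gamma)$, we have $\|Bg\|_Y\le C[g]$, where*

$$
[g]=\int_0^{\tau/2}\|e^{-tN}g\|_{L^2(I)}\,dt+\sup_{\tau/2\le t\le\tau}\|e^{-tN}g\|_{C^{k_0}(I)} .
$$

*Moreover, $\|B(1-P_n)\|_{L^2(\gamma)\to Y}\to0$, and $\|BT^ig\|_Y\le C\|g\|_H$ for $i\ge0$.*

*Proof.* **Step 1 (time derivatives).** Put

$$
w(t)=e^{-tA}g-e^{-tN}g,\qquad f(t)=(1-b)e^{-tN}g,\qquad y=A^{-1}w=bN^{-1}w .
$$

Direct differentiation gives $\dot y=-w-f=-Ay-f$, with $y(0)=0$. Thus, for $t>\tau/2$,

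$$
y(t)=-\int_0^{\tau/2}e^{-(t-t')A}f(t')\,dt'-\int_0^{t-\tau/2}e^{-t'A}f(t-t')\,dt' .
$$

We differentiate at $t=\tau$. The operators $A^je^{-tA}$ are bounded uniformly for $t\ge\tau/2$. Time derivatives of $e^{-tN}g$ on $I$ are controlled by space derivatives. Hence any fixed number of the functions $w_j=\partial_t^jw(\tau)$ satisfy $\|w_j\|_\gamma\le C[g]$ once $k_0$ is large.

Put $f_j=\partial_t^jf(\tau)$ and $v_j=a(w_j+f_j)$. Since $a(w+f)=-a\dot y$,

$$
Nv_j=-w_{j+1},\qquad w_j=bv_j-f_j.\tag{7}
$$

**Step 2 (local regularity).** By Lemma 1(a), $b$ and $f_j$ lie in $\mathcal F^\theta$. The first equation in (7) reads $v_j''=(xv_j)'+w_{j+1}$. So $w_{j+1}\in\mathcal F^{\theta'}$ implies $v_j\in\mathcal F^{\theta'+2}$, and then $w_j\in\mathcal F^{\min(\theta,\theta'+2)}$. Descending from a large $j$ with $\theta'=0$, we obtain $w_0\in\mathcal F^\theta$, with seminorms $O([g])$. Lemma 1(b) gives $\|\chi w_0\|_Y\le C[g]$.

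**Step 3 (the exterior).** Outside $I$, (7) gives $N^jw_0=(-1)^jw_j$. By interior regularity, any fixed number of derivatives of $w_0$ are $O([g])$ on $\operatorname{supp}\chi'$. Since $N$ is essentially self-adjoint on $C_c^\infty$, it follows that $(1-\chi)w_0\in D(N^j)$, with norm $O([g])$. Take $j\ge s$ and apply Lemma 1(c). As $Bg=w_0$, the first claim is proved.

**Step 4 (consequences).** The bound $\|e^{-tN}(1-P_n)\|\le e^{-nt}$ and the smoothing property of $e^{-\tau N/4}$ give $[(1-P_n)g]\le Cn^{-1}\|g\|_\gamma$. Finally, with $r=e^{-t}$, Mehler's formula reads

$$
e^{-x^2/2}e^{-tN}g(x)=\frac{r}{\sqrt{2\pi(1-r^2)}}\int\exp\Big(-\frac{(x-ry)^2}{2(1-r^2)}\Big)g(y)e^{-y^2/2}\,dy .
$$

Thus $e^{-tN}$ is a contraction on $H$, and $[g]\le C\|g\|_H$. ∎

**Lemma 4 (Return from the Tails).** *For $m\ge1$ and fixed $l$, locally uniformly in $\zeta\in\mathbb C\setminus Z$,*

$$
\|Be_m\|_Y\le Cm^{-1},\qquad\|B(1-\zeta T)^{-1}TN^le_m\|_Y\le Cm^{\ell/2-3/4}.
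$$

*Proof.* **Step 1 (a pointwise bound).** Write $p_m(r,x)=e^{-tN}e_m(x)$ with $r=e^{-t}$. The Hermite generating function gives

$$
p_m(r,x)=\frac{r\sqrt{m!}}{2^{m/2}\pi^{1/4}}\,[z^m]\exp\big(2rxz+(1-2r^2)z^2\big),\tag{8}
$$

where $[z^m]$ denotes the Taylor coefficient. This is a polynomial in $r$ and $x$, which we now allow to be complex.

Let $\vartheta=\max(|1-2r^2|,1/2)$, and apply Cauchy's formula on $|z|^2=m/(2\vartheta)$. The mean of $|\exp((1-2r^2)z^2)|$ on this circle is at most the Bessel value $I_0(m/2)\le Cm^{-1/2}e^{m/2}$. Stirling's formula yields

$$
|p_m(r,x)|\le Cm^{-1/4}|r|\,\vartheta^{m/2}e^{2|rx|\sqrt m}.\tag{9}
$$

We use (9) for $x$ in a bounded complex neighbourhood of $I$, so it also controls all $x$-derivatives on $I$.

**Step 2 (the first bound).** For $3/4\le r^2\le1$, formula (8) gives

$$
p_m(r,x)=r(2r^2-1)^{m/2}e_m\big(rx/\sqrt{2r^2-1}\big).
$$

Since $|\eta_m|\le1$ and $2r^2-1\le r^4$, this is $O(e^{-2mt})$ on $I$. For $t$ in a compact subset of $(0,\infty)$, the bound (9) is exponentially small in $m$. Hence $[e_m]\le C/m$, and Lemma 3 applies.

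**Step 3 (the second bound).** For $0<r\le e^{-\tau}$, we have $\vartheta\le e^{-cr^2}$. With $y_i=e^{-i\tau}\sqrt m$, (9) therefore gives

$$
\sum_{i\ge1}[T^iN^le_m]\le Cm^{-3/4}\sum_{i\ge1}y_ie^{Cy_i-cy_i^2}\le Cm^{-3/4}.
$$

Let $E_k$ be the spectral projection of $N$ for the eigenvalue $k$, so that $p_m(r,\cdot)=\sum_kr^kE_ke_m$. Cauchy's estimate on $|r|=m^{-1/2}$ gives $[N^lE_ke_m]\le Ck^lm^{k/2-3/4}$, with $C$ independent of $k$.

Let $L$ be the least $i\ge1$ with $y_i\le1/2$, and write

$$
(1-\zeta T)^{-1}T=\sum_{1\le i<L}\zeta^{i-1}T^i+\zeta^{L-1}\sum_{k\ge1}\frac{e^{-kL\tau}}{1-\zeta e^{-k\tau}}E_k .
$$

We have $e^{-kL\tau}m^{k/2}\le2^{-k}$ and $\max(1,|\zeta|)^L\le Cm^{\ell/2}$. Lemma 3 completes the proof. ∎

For $\zeta\notin Z$, define the bounded operator $F=F(\zeta)=\zeta B(1-\zeta T)^{-1}$ on $Y$. Since $1-F=(1-\zeta S)(1-\zeta T)^{-1}$, the operator $1-F$ is invertible on $Y$, with

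$$
(1-F)^{-1}=1+\zeta B(1-\zeta S)^{-1}.\tag{10}
$$

**Lemma 5 (Truncation Error).** *Put $\epsilon=(\ell-\theta-2)/2$. Locally uniformly in $\mathbb C\setminus Z$,*

$$
\|Fe_n\|_Y\,\|c_n\|_{Y^*}\le Cn^\epsilon.\tag{11}
$$

*Locally uniformly in $\{\epsilon<1/2\}\setminus Z$,*

$$
\|F\bar\Pi_n-F\|_{Y\to Y}\le C\big(n^{\epsilon-1/2}+n^{-s}\big).\tag{12}
$$

*Proof.* Write $F=\zeta B+\zeta^2\Phi$ with $\Phi=B(1-\zeta T)^{-1}T$. Lemma 4 and (6) give (11). They also show that $\sum_mBe_m\otimes c_m$ converges absolutely, with tail $O(n^{-s})$. Its sum is $B$, by the last claim of Lemma 3.

Put $u_m=\Phi e_m$ and $t_m=u_m\otimes c_m$. By (D−) and Lemma 4, $\|\Delta_-^ju_m\|_Y\le Cm^{\ell/2-3/4-j}$ for $j\le3$. Iterating the product rule

$$
\Delta_+t_m=u_m\otimes\Delta_+c_m-\Delta_-u_m\otimes c_{m-2}
$$

and using (6), we get $\|\Delta_+^jt_m\|\le Cm^{\epsilon-j/2}$. By Lemma 2, $\Phi\bar\Pi_n$ converges with error $O(n^{\epsilon-1/2})$.

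The limit is holomorphic on the connected set $\{\epsilon<1/2\}\setminus Z$. Its Taylor coefficients at $0$, applied to $f\in Y$, are $\lim_nBT^{i+1}\bar\Pi_nf=BT^{i+1}f$, again by Lemma 3. So the limit is $\Phi$. ∎

**Lemma 6 (The Ground State).** *Let $a$ be even and $\beta<\infty$. The eigenvalue $\lambda_1$ of $A$ is simple, with a positive even eigenfunction $g_1$. Put $u=ag_1$. Along an infinite set $\mathcal E$ of even integers,*

$$
|\gamma(e_nu)\,c_n(Bg_1)|\ge n^{(\lambda_1-\kappa)/2-o(1)}.
$$

*Proof.* The eigenvalue equation is $Nu=\lambda_1bu$, and

$$
\lambda_1=\min_v\frac{\gamma(v'^2+v^2)}{\gamma(bv^2)}.\tag{13}
$$

If $v$ is a minimizer, so is $|v|$. Then $|v|$ solves the differential equation and cannot vanish. This gives positivity and simplicity, and hence evenness.

**Step 1 (the second factor).** The equation $Nu=\lambda_1g_1$ gives $u\in C^2$ and $\beta(u)\ge\beta(g_1)+2$. Since $b=g_1/u$, Lemma 1(a) yields $\beta(g_1)\le\beta$.

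Both $Tg_1$ and $(1-\chi)g_1$ lie in every $D(N^k)$, the latter as in Step 3 of Lemma 3. So $\beta(\chi g_1)\le\beta$, and for every $k$,

$$
c_n(Bg_1)=e^{-\lambda_1\tau}c_n(\chi g_1)+O(n^{-k}).
$$

By the converse in Lemma 1(b), $|c_n(Bg_1)|\ge n^{-1/4-\beta/2-o(1)}$ along an infinite set of even integers.

**Step 2 (the first factor).** Put $q_m=\gamma(e_mu)$, which vanishes for odd $m$. By (4) and Lemma 1(b), applied with exponent $2$,

$$
(m+1-\lambda_1)q_m-\sqrt{m(m-1)}\,q_{m-2}=\lambda_1\gamma\big(e_m(b-1)u\big)=O(m^{-5/4}).
$$

For large even $m$, the homogeneous recurrence has a positive solution $q_m^0\asymp m^{\lambda_1/2-3/4}$. The increments of $q_m/q_m^0$ are $O(m^{-3/2-\lambda_1/2})$. Therefore $q_m=c_*q_m^0+O(m^{-5/4})$ for some constant $c_*$. It remains to show that $c_*\ne0$.

Suppose that $c_*=0$. Then $\sum_mmq_m^2<\infty$, so $U=\sqrt{2\pi}\sum_mq_m\eta_m$ satisfies $(1+|x|)U\in L^2(dx)$. In particular, $U\in L^1(dx)$. The difference $u-U$ is orthogonal in $L^2(\gamma)$ to all polynomials, so $u=U$.

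Now test $-u''+(xu)'=\lambda_1bu$ against $\chi(x/j)$ and let $j\to\infty$. By dominated convergence, the left side tends to $0$ and the right side tends to $\lambda_1\int bu>0$. This is a contradiction. ∎

## Appendix C. The Critical Exponent

*Proof of Theorem 1.* (i) Let $\mathbf 1_\delta$ be multiplication by the indicator of $\{p_s\ge\delta\}$. On this set the norms of the spaces $H_\alpha$ are equivalent, so $\mathbf 1_\delta\mathcal K\mathbf 1_\delta$ is compact on $H_\alpha$. As $\delta\to0$, the difference $\mathcal K-\mathbf 1_\delta\mathcal K\mathbf 1_\delta$ tends to zero in norm on $H_0$ and stays bounded on $H_1$. The interpolation inequality of Stein and Weiss (1958),

$$
\|Q\|_{H_\alpha\to H_\alpha}\le\|Q\|_{H_0\to H_0}^{1-\alpha}\|Q\|_{H_1\to H_1}^\alpha,
$$

shows that $\mathcal K$ is compact on $H_\alpha$ for $\alpha<1$.

The Riesz projections on $H_0$ and on $H_\alpha$ around any nonzero point have finite rank and agree on the dense subspace $H_0$. The nonzero eigenvalues and their multiplicities therefore coincide. Finally, $\Pi_J^\alpha\mathcal K\to\mathcal K$ in norm on $H_\alpha$, which gives consistency.

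(ii) We work in the real space $H_1$. Suppose that $g$ is orthogonal to the range of $1-\mathcal K$. Then $gp_s\in H_0$ is fixed by the $H_0$-adjoint of $\mathcal K$. A Hilbert space contraction and its adjoint have the same fixed points, so $gp_s$ is constant. Since $1/p_s\notin H_1$, we get $g=0$. Thus $1-\mathcal K$ has dense range. It also annihilates constants, so it is not Fredholm of index zero.

It follows that, for every finite-dimensional subspace $W$ and every $\delta>0$, some unit vector $f\perp W$ has $\langle\mathcal Kf,f\rangle>1-\delta$. Otherwise, with $Q$ the projection onto $W^\perp$, the operator $Q(1-\mathcal K)Q+1-Q$ would be invertible by the Lax–Milgram theorem. It differs from $1-\mathcal K$ by a finite-rank operator, which is impossible.

Given a finite-dimensional space $V$, take $W=V+\mathcal KV$. The compression of $\mathcal K$ to $V\oplus\mathbb Rf$ is block triangular. It keeps the eigenvalues of the compression to $V$ and gains $\langle\mathcal Kf,f\rangle$. Repeating this $j$ times with $\delta=1/j$ gives $j$ eigenvalues of modulus above $1-1/j$. This property persists when the new vectors are replaced by sufficiently close $C_c^\infty$ approximations.

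Start from the constants and carry out this construction for $j=1,2,\dots$. After stage $j$, adjoin the $j$-th member of a sequence in $C_c^\infty$ that is dense in $H_0$, unless it is already in the span. ∎

## Appendix D. Variance of the Eigenvalues

*Proof of Theorem 2.* **Step 1 (the central limit theorem).** Take $\Psi=(h_0,\dots,h_n)^\top$, the orthonormal Hermite polynomials of $L^2(\gamma)$. Then $\Psi(z_{i+1})=D\Psi(z_i)+\varepsilon_i$, where $D=\operatorname{diag}(\rho^j)$ and the $\varepsilon_i$ are martingale differences. Hence

$$
\widehat K_M-D=\Big(\sum_i\hat w(z_i)\varepsilon_i\Psi(z_i)^\top\Big)\Big(\sum_i\hat w(z_i)\Psi(z_i)\Psi(z_i)^\top\Big)^{-1}.
$$

Let $y_i$ be an entry of $\varepsilon_i\Psi(z_i)^\top$. By orthogonality of martingale differences, $M^{-1/2}\sum_iy_i\delta_{z_i}$ has bounded second moment in the dual of $W^{1,2}$. Also $\hat w\to\phi^\alpha$ uniformly, in probability. Replacing $\hat w$ by $\phi^\alpha$ thus changes $\widehat K_M$ by $o_{\mathbb P}(M^{-1/2})$.

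First-order perturbation theory gives $\hat\mu_k-\rho^k=(\widehat K_M-D)_{kk}+O_{\mathbb P}(M^{-1})$. The central limit theorem for stationary ergodic martingale differences yields the normal limit, with

$$
V^\alpha_{k,n}=\gamma(g^2v_k),\qquad v_k=\mathcal K(h_k^2)-\rho^{2k}h_k^2.\tag{14}
$$

Here $g$ is the unique element of $\phi^\alpha\mathcal P_n$ with $\gamma(gf)=\gamma(h_kf)$ for all $f\in\mathcal P_n$. The conditional variance $v_k$ is a positive polynomial with $\gamma(v_k)=1-\rho^{2k}$.

**Step 2 (the case $\alpha<1$).** For $\alpha=0$, we have $g=h_k$. For $0<\alpha<1$, the function $h_k\phi^{-\alpha}$ lies in $H_\alpha$, and $g\phi^{-\alpha}$ is its projection onto $\mathcal P_n$. Thus $\int(g-h_k)^2\phi^{1-\alpha}\to0$. Since $v_k\phi^\alpha$ is bounded, $V^\alpha_{k,n}\to V_k$.

**Step 3 (the case $\alpha=1$).** Now $g=\sum_{m\le n}t_m$, where $t_m=\omega_m\eta_m$ and

$$
\omega_m=\int h_k\eta_m\,dx=\sqrt{2\pi/k!}\;\gamma\big(e_m^{(k)}\big).
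$$

This vanishes unless $m-k$ is even and nonnegative. For such $m$, formula (8) and the identity $e_m'=\sqrt{2m}\,e_{m-1}$ give

$$
\omega_m^2\sim\frac{4(2m)^{k-1/2}}{k!},\qquad\frac{\omega_m}{\omega_{m-2}}=\frac{\sqrt{m(m-1)}}{m-k}\quad(m>k).
$$

In particular, $\Delta_-^j\omega_m=O(m^{k/2-1/4-j})$.

The function $\eta_m'^2+(2m+1-x^2)\eta_m^2$ decreases in $|x|$ and is $O(\sqrt m)$ at $0$. Together with $|\eta_m|\le1$, this gives $|\eta_m(x)|\le Cm^{-1/4}(1+|x|)^{1/2}$. By (D+) and the product rule, Lemma 2 applies to $(t_m)$ in $L^2(v_k\gamma)$ with $\epsilon=(k-1)/2$.

Let $m\in\{n-1,n\}$ have the parity of $k$, so that $g=\bar\Sigma_n+t_m/2$. By (3), dominated convergence and the Riemann–Lebesgue lemma,

$$
\gamma\big((t_m/2)^2v_k\big)\sim\tfrac18\,\omega_m^2d_m^2\,\gamma(v_k)\sim\frac{1-\rho^{2k}}{\pi\,k!}(2n)^{k-1}.
$$

For $k\ge2$, Lemma 2 shows that $\bar\Sigma_n$ is of smaller order.

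For $k=1$, we have $v_1=V_1=1-\rho^2$, and $\bar\Sigma_n$ converges in $L^2(\gamma)$. Its limit is $h_1$, because the Hermite series of a tempered distribution converges to that distribution. By (3), $t_m\to0$ weakly. Hence $V^1_{1,n}\to V_1+V_1/\pi$. ∎

## Appendix E. The Circle of Spurious Modes

For any bounded linear map $\Pi:Y\to\mathcal P_n$ and $\zeta\notin Z$, Sylvester's identity for finite-rank operators gives

$$
\det{}_{\mathcal P_n}\big(1-\zeta(T+\Pi B)\big)=\det{}_{\mathcal P_n}(1-\zeta T)\,\det{}_Y(1-F\Pi).\tag{15}
$$

### E.1 Convergence Outside the Circle

*Proof of Theorem 3(i).* Let $\Gamma$ be any circle in $\{|\zeta|<e^{\kappa\tau}\}$ that avoids $Z$. Choose $\theta<\beta$ so that $\epsilon<0$ on $\Gamma$. Lemma 5 gives $F\Pi_n\to F$, and Lemma 3 gives $FP_n\to F$. Both limits hold in norm on $Y$, uniformly on $\Gamma$.

By (10), for large $n$ the operator $1-F\Pi$ is invertible on $\Gamma$ for every convex combination $\Pi$ of $\Pi_n$ and $P_n$. So the polynomial on the left of (15) has the same number of zeros inside $\Gamma$ for $\Pi=\Pi_n$ as for $\Pi=P_n$.

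In the second case the operator is $P_nS|_{\mathcal P_n}$. Since $S$ is compact, $P_nS\to S$ in norm on $L^2(\gamma)$. The number of zeros is thus eventually the number of points $e^{\lambda_k\tau}$, $k\ge1$, inside $\Gamma$. Apply this to circles centred at $0$ and to small circles around those points. The reduction (5) completes the proof. ∎

By (12), the same argument applies to $\bar\Pi_n$ in the larger disc $\{|\zeta|<e^{(\kappa+1)\tau}\}$. When $a$ is even, it also applies within the subspace of even functions.

### E.2 Equidistribution

We use the following compactness theorem (Hörmander, 1990, Theorem 4.1.9). Let $U_n$ be subharmonic on a connected open set and locally uniformly bounded above. Then either $U_n\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $U$. Along such a subsequence, $\limsup U_n\le U$ everywhere.

*Proof of Theorem 3(ii).* Restrict all operators to even functions, and let $n\to\infty$ in the set $\mathcal E$ of Lemma 6. Write $D_n$ and $\bar D_n$ for the left side of (15) with $\Pi=\Pi_n$ and $\Pi=\bar\Pi_n$, respectively.

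**Step 1 (a rank-one formula).** On even functions, $\Pi_n=\bar\Pi_n+\frac12e_n\otimes c_n$. Therefore

$$
\frac{D_n}{\bar D_n}=1-\tfrac12c_n\big((1-F\bar\Pi_n)^{-1}Fe_n\big).
$$

Using (10), define

$$
R_n(\zeta)=c_n\big((1-F)^{-1}Fe_n\big)=\zeta\,c_n\big(B(1-\zeta S)^{-1}e_n\big).
$$

Neither $R_n$ nor $D_n/\bar D_n$ depends on $\theta$. Letting $\theta\uparrow\beta$ in (11) gives

$$
|R_n|\le n^{(\ell-\kappa)/2+o(1)}\quad\text{locally uniformly in }\mathbb C\setminus Z.\tag{16}
$$

Next fix a compact subset of $\{\ell<\kappa+1\}\setminus Z$. Taking $\theta$ close to $\beta$ in (11) and (12), we find $\delta>0$ such that, on this set,

$$
\frac{D_n}{\bar D_n}=1-\tfrac12R_n+O\big(n^{(\ell-\kappa)/2-\delta}\big).\tag{17}
$$

**Step 2 (the bound (16) is attained).** Let $\zeta_1=e^{\lambda_1\tau}$, and normalize $g_1$ in $L^2(a\gamma)$. The function $R_n$ has at most a simple pole at $\zeta_1$, with residue $-\zeta_1^2\,\gamma(e_nu)\,c_n(Bg_1)$. Define

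$$
U_n=\frac{2}{\log n}\log|(\zeta-\zeta_1)R_n|-(\ell-\kappa)\quad\text{on}\quad\Omega=\{|\zeta|>1\}\setminus(Z\setminus\{\zeta_1\}).
$$

The set $\Omega$ is connected, and $U_n$ is subharmonic because $\ell$ is harmonic there. By (16) and the maximum principle near $\zeta_1$, we have $\limsup U_n\le0$ locally uniformly. Lemma 6 then gives $U_n(\zeta_1)\to0$.

Every subsequential limit is therefore a nonpositive subharmonic function that vanishes at $\zeta_1$, and so is identically zero. Hence $U_n\to0$ in $L^1_{\rm loc}(\Omega)$. Combining this with (16) and (17), we obtain

$$
\frac{2}{\log n}\log\Big|\frac{D_n}{\bar D_n}\Big|\to(\ell-\kappa)_+\quad\text{locally in measure on }\{\ell<\kappa+1\}.\tag{18}
$$

**Step 3 (counting zeros).** Let $\mathbb D$ be a disc centred at $0$ whose radius lies in $(1/r,\,e^{(\kappa+1)\tau})$ and whose boundary avoids $Z$. By the last paragraph of E.1, the zeros of $\bar D_n$ in $\mathbb D$ are bounded in number and converge to points of $Z$. Let $Q_n$ be the monic polynomial with these zeros.

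The function $Q_nD_n/\bar D_n$ is holomorphic in $\mathbb D$ and has the same zeros there as $D_n$. The subharmonic functions

$$
W_n=\frac{2}{\log n}\log\Big|\frac{Q_nD_n}{\bar D_n}\Big|
$$

are locally uniformly bounded above. Away from $Z$ this follows from (16) and (17), and near $Z$ it follows from the maximum principle. By (18) and the compactness theorem,

$$
W_n\to\tau^{-1}\log^+(r_*|\zeta|)\quad\text{in }L^1_{\rm loc}(\mathbb D).
$$

Take distributional Laplacians. The zero-counting measure of $D_n$, multiplied by $2\tau/\log n$, converges vaguely in $\mathbb D$ to the uniform probability measure on $|\zeta|=1/r_*$. The limit gives no mass to $|\zeta|=1/r$, so the restrictions to $|\zeta|<1/r$ converge weakly. Setting $z=1/\zeta$ and using (5) proves the claim for the degrees $n+1$, $n\in\mathcal E$.

Finally, if $\beta<\infty$, the number of eigenvalues outside radius $r$ is unbounded, so the method is inconsistent. If $\beta=\infty$, part (i) gives consistency. ∎

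### E.3 Loss of the Dominant Modes

*Proof of Corollary 1.* The function $a$ is $C^1$ and piecewise polynomial, and $a''$ jumps at $\pm\sqrt\Lambda$. Integration by parts gives $\beta=3$, so $\kappa=5$.

The identity $\gamma(x^2v^2)=\gamma(v^2)+2\gamma(xvv')$ implies $\gamma(x^2v^2)\le4\gamma(v'^2+v^2)$. We have $b\le16/(9\Lambda)$ on $\{x^2\le\Lambda/4\}$, and $b\le1\le4x^2/\Lambda$ elsewhere. Therefore

$$
\gamma(bv^2)\le\Big(\frac{16}{9\Lambda}+\frac{16}{\Lambda}\Big)\gamma(v'^2+v^2),
$$

and (13) gives $\lambda_1\ge\Lambda/18$.

By Theorem 3(i), for each $r\in(e^{-5\tau},1)$ the simple eigenvalue $1$ is eventually the only one outside radius $r$. By Theorem 3(ii), for each $r<e^{-5\tau}$ the number of eigenvalues outside radius $r$ tends to infinity along the chosen degrees. ∎

## References

Akindji E, Slipantschuk J, Bandtlow OF, Just W (2024) Convergence properties of dynamic mode decomposition for analytic interval maps. arXiv:2404.08512

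Bögli S, Marletta M, Tretter C (2020) The essential numerical range for unbounded linear operators. J Funct Anal 279

Colbrook M, Moldenhauer R, Philipp FM, Schaller M, Worthmann K (2026) Koopman operators on function spaces: invariance, compactness, and self-adjointness. arXiv:2611.38208

Descloux J (1981) Essential numerical range of an operator with respect to a coercive form and the approximation of its spectrum by the Galerkin method. SIAM J Numer Anal 18

Fassler D, Morris R, Bramburger J, Brugiapaglia S (2026) Finite-data error bounds for approximating the Koopman operator: sampling measures, super-polynomial convergence and regularization. arXiv:2609.31817

Gallay T, Wayne CE (2002) Invariant manifolds and the long-time asymptotics of the Navier–Stokes and vorticity equations on $\mathbb R^2$. Arch Ration Mech Anal 163

Hörmander L (1990) The Analysis of Linear Partial Differential Operators I, 2nd edn. Springer

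Korda M, Mezić I (2018) On convergence of extended dynamic mode decomposition to the Koopman operator. J Nonlinear Sci 28

Stein EM, Weiss G (1958) Interpolation of operators with change of measures. Trans Amer Math Soc 87

Szegő G (1975) Orthogonal Polynomials, 4th edn. American Mathematical Society

Tsitsiklis JN, Van Roy B (1997) An analysis of temporal-difference learning with function approximation. IEEE Trans Automat Control 42

Wang Z, Araki Y (2025) Functional time series forecasting of distributions: a Koopman-Wasserstein approach. arXiv:2507.07570

Williams MO, Kevrekidis IG, Rowley CW (2015) A data-driven approximation of the Koopman operator: extending dynamic mode decomposition. J Nonlinear Sci 25

Wormell C (2025) Orthogonal polynomial approximation and extended dynamic mode decomposition in chaos. SIAM J Numer Anal 63

Zhao M, Jiang L (2022) Data-driven probability density forecast for stochastic dynamical systems. arXiv preprint
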